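\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\newtheorem{setting}{Setting}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\title{Robust subgaussian estimation with the square root of the VC-dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a second moment assumption, the mean of a random vector can be estimated along a set of directions of VC-dimension $D$ with squared error $\Tr(\Sigma)/N$, or with squared error $D\|\Sigma\|_{op}/N$. Depersin asked for a bound that uses the VC-dimension and the shape of the unknown covariance $\Sigma$ together. We prove the bound $\sqrt D\,\|\Sigma\|_F/N$, which can be polynomially smaller than both. It holds with subgaussian deviations and under adversarial contamination, and the estimator is told nothing about $\Sigma$. It is dimension-free for structured means, and carries an extra term of order $N^{-2}$ for arbitrary means. We also show, using Reed--Muller codes, that it is sharp up to a logarithm for a spectrum at which Gaussian data, or knowledge of $\Sigma$, would give the rate $1/N$. The proof replaces uniform control of an empirical process by a bound on the information shared by two observations.
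\end{abstract}

\section{Introduction}

Let $Y$ be a random vector in $\R^d$ with mean $\mu$ and covariance $\Sigma$, whose eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. An estimator of $\mu$ built from $N$ observations is usually asked to withstand two things.
\begin{itemize}
\item[-] \textbf{Outliers} \cite{Huber}: an adversary reads the sample and rewrites $\varepsilon N$ of its points.
\item[-] \textbf{Heavy tails} \cite{Catoni}: nothing beyond the existence of $\Sigma$ is assumed, and the guarantee must still hold with probability $1-\delta$.
\end{itemize}
Put $K\simeq\log(1/\delta)+\varepsilon N$. A bound has the subgaussian form when the squared error is of order $(\mathcal C+K\lambda_1)/N$, with a complexity term $\mathcal C$ that does not involve $K$.

Suppose that the error is measured along a set $V$ of unit vectors of VC-dimension $D$. Sparse and low-rank estimation are of this kind. Two values of $\mathcal C$ are known in terms of $D$ and the spectrum. Rademacher complexities give $\mathcal C=\Tr(\Sigma)$ \cite{LM1,LM2,DL1}, which ignores $V$. Depersin \cite{Dep} showed that $\mathcal C=D\lambda_1$ is possible, which ignores the decay of the eigenvalues. He could exploit this decay for sparse vectors when the eigenspaces of $\Sigma$ are given \cite[Section 4]{Dep}, and he closed his paper by asking for an intermediate complexity that keeps the advantages of both approaches.

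For Gaussian data the answer is $\lambda_1+\dots+\lambda_D$. We show that the answer under two moments is different. Our main result is that one may always take
\begin{equation}\label{eq:new}
\mathcal C=\sqrt D\,\|\Sigma\|_F=\Big(D\sum_i\lambda_i^2\Big)^{1/2}.
\end{equation}
This is at most the geometric mean of the two known terms. It need not be below their minimum, but it can be far below. Consider one eigenvalue equal to $1$ followed by $D^2$ eigenvalues equal to $1/D$. The orders of magnitude are then
\[
\Tr(\Sigma)\simeq D,\qquad D\lambda_1=D,\qquad \sqrt D\,\|\Sigma\|_F\simeq\sqrt D,\qquad \lambda_1+\dots+\lambda_D\simeq1,
\]
and we prove that the third one is the truth, up to a logarithm. In detail, we obtain the following.
\begin{itemize}
\item[-] For an arbitrary mean and an arbitrary set of directions, \eqref{eq:new} is achieved up to a term of second order in $1/N$ (Theorem \ref{th:norm}). This requires $N\gtrsim\sqrt D+K$, where the VC bound requires $N\gtrsim D+K$.
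\item[-] For a structured mean and the Euclidean loss, \eqref{eq:new} is achieved with no dependence on $d$ or on the trace (Theorem \ref{th:struct}).
\item[-] The Gaussian complexity is out of reach when the eigenvectors are unknown, however large $N$ is, and even if all the eigenvalues are known (Theorem \ref{th:lower}).
\end{itemize}
Our estimators come from a minimax argument and are not computationally efficient.

\section{Warm-up: VC-dimension, pairs of observations and mean estimation}

\begin{setting}\label{set}
The vectors $Y_1,\dots,Y_N$ are independent copies of $Y\in\R^d$, with unknown mean $\mu$ and unknown covariance $\Sigma$. We observe $X_1,\dots,X_N$, where $X_i=Y_i$ for all $i$ outside a set $\cO$ of cardinality at most $K$. The set $\cO$ and the values $(X_i)_{i\in\cO}$ may depend on the whole sample. The integer $K\ge1$ is given.
\end{setting}

We write $|\cdot|$ for the Euclidean norm and $B_2$ for its unit ball. For $V\subset B_2$, let $\|x\|_V=\sup_{v\in V}|\ip{v,x}|$. Up to scaling, every norm has this form, with $V$ the extreme points of its dual ball. The letter $C$ denotes absolute constants that may change from line to line.

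Two known results on uncorrupted samples will be used. Let $t\ge1$ and $n\ge Ct$.
\begin{enumerate}
\item[(a)] From $n$ i.i.d.\ real variables of variance $\sigma^2$, the median-of-means (MOM) with about $t$ blocks estimates the mean within $C\sigma\sqrt{t/n}$, with probability at least $1-e^{-t}$; see \cite{HS}.
\item[(b)] From $n$ copies of $Y$, an estimator $\tilde\mu$ that depends only on $t$ achieves $|\tilde\mu-\mu|^2\le C(\Tr(\Sigma)+t\lambda_1)/n$, with probability at least $1-e^{-t}$ \cite{LM1}.
\end{enumerate}

\subsection{VC-dimension}

As in \cite{Dep}, $\VC(V)$ is the VC-dimension of the class $\{x\mapsto\mathbf 1_{\ip{v,x}\ge0}:v\in V\}$. Throughout, $D\ge1$ is an integer. We need only two consequences of a VC bound.

\begin{lemma}\label{lem:vc}
Let $V\subset B_2$ with $\VC(V)\le D$. For every integer $l\ge1$, the set $V$ is covered by $e^{CDl}$ Euclidean balls of radius $2^{-l}$ with centers in $B_2$. Moreover, the span of $V$ has dimension less than $2^{D+1}$.
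\end{lemma}

\begin{remark}\label{rem:known}
The problem is easy when $\Sigma$ is known. Suppose that $\log|V|\le D$, that $N\ge C(D+K)$ and that there are no outliers. Let $\Pi$ be the projection on the first $D$ eigenvectors. Estimate $\Pi\mu$ by (b), and each $\ip{v,\mu-\Pi\mu}$ by (a) with $t=D+K$. Since $D\lambda_{D+1}\le\lambda_1+\dots+\lambda_D$, this gives $\mathcal C=\lambda_1+\dots+\lambda_D$.
\end{remark}

\subsection{Pairs of observations}

The Frobenius norm enters through the following lemma, which is the core of the paper. Mutual information, denoted by $I$, is measured in nats.

\begin{lemma}\label{lem:main}
Let $T,U,Z$ be random variables with finitely many values, with $Z\in\R^d$. Assume that
\[
\big\|\E[ZZ^T\mid T,U]\big\|_F\le F\qquad\text{and}\qquad I(U;Z\mid T)\le\ell .
\]
Given $(T,U)$, draw $Z_1,Z_2,\dots$ from the conditional law of $Z$, independently of each other and of everything else. For every integer $k\ge1$ there is $0\le j<k$ such that $U'=(Z_1,\dots,Z_j)$ satisfies
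\[
I(U;U'\mid T)\le(k-1)\ell\qquad\text{and}\qquad
\E\big|\E[Z\mid T,U]-\E[Z\mid T,U']\big|^2\le2F\sqrt{\ell/k}.
\]
\end{lemma}

To see how this leads to \eqref{eq:new}, put a prior on the law of the data. Let $T$ be the past observations, $Z$ the next one, and $U$ a description of the mean that takes $D$ nats. At some time among the first $n$, we have $I(U;Z\mid T)\le D/n$. With $k\simeq n/16$, the lemma replaces $U$ by a description that takes $D/16$ nats, at a cost of order $F\sqrt D/n$ in squared error. We repeat this until almost nothing is left to describe. The successive costs form a geometric series.

\subsection{Mean estimation}

\begin{theo}\label{th:norm}
There is an absolute constant $C$ with the following property. Let $V\subset B_2$ with $\VC(V)\le D$, and let $N\ge C(\sqrt D+K)$. There is an estimator $\hat\mu$, built from the data, $V$, $D$ and $K$ only, such that in Setting \ref{set}, with probability at least $1-e^{-K}$,
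\[
\|\hat\mu-\mu\|_V^2\le C\left(\frac{\sqrt D\,\|\Sigma\|_F+K\lambda_1}{N}+\frac{(\sqrt D+K)\Tr(\Sigma)}{N^2}\right).
\]
\end{theo}

The second term is the cost of centering the data. It is dominated by the first as soon as $N\ge\Tr(\Sigma)/\lambda_1$. If $K\le\sqrt D$, it is enough that $N\ge\Tr(\Sigma)/\|\Sigma\|_F$, and hence that $N\ge\sqrt d$.

\section{Structured setting}

When the mean is known to lie in a set of small VC-dimension, centering is cheap and the second term disappears.

\begin{theo}\label{th:struct}
There is an absolute constant $C$ with the following property. Let $\cU\subset\R^d$ with $\VC(\cU-\cU)\le D$, and let $N\ge C(D+K)$. There is an estimator $\hat\mu$, built from the data, $\cU$, $D$ and $K$ only, such that in Setting \ref{set} with $\mu\in\cU$, with probability at least $1-e^{-K}$,
\[
|\hat\mu-\mu|^2\le C\,\frac{\sqrt D\,\|\Sigma\|_F+K\lambda_1}{N}.
\]
\end{theo}

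In terms of $\delta$ and $\varepsilon$, the conclusion reads
\[
|\hat\mu-\mu|\lesssim D^{1/4}\sqrt{\frac{\|\Sigma\|_F}{N}}+\sqrt{\frac{\lambda_1\log(1/\delta)}{N}}+\sqrt{\lambda_1\varepsilon}.
\]
The bound is minimax up to a constant over the class $\{\|\Sigma\|_F\le F,\ \lambda_1\le\lambda\}$, whenever $\lambda\le F\le\sqrt D\lambda$. This is already seen with $\cU=\R^D$ and Gaussian data of covariance $FD^{-1/2}\mathrm{Id}$ or $\lambda e_1e_1^T$. For $F>\sqrt D\lambda$, the term $D\lambda$ of \cite{Dep} is the smaller one.

\paragraph{Sparse means.} Let $\cU$ be the set of $s$-sparse combinations of an arbitrary dictionary of $p$ vectors. Then $D\lesssim s\log(ep/s)$ by \cite[Corollary 1]{Dep}, and
\[
\mathcal C=\|\Sigma\|_F\sqrt{s\log(ep/s)}.
\]
For $\lambda_i=i^{-1/2}$ this is $\sqrt s$ up to logarithms, while the trace and VC bounds give $\sqrt d$ and $s$. The order $\sqrt s$ was reached in \cite[Section 4]{Dep} only with the eigenspaces of $\Sigma$ in hand.

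\paragraph{Low-rank means.} Let $\cU$ be the set of $p\times\dots\times p$ tensors of a fixed order and of rank at most $k$. Warren's theorem \cite{Warren} gives $D\lesssim kp$, so that $\mathcal C=\|\Sigma\|_F\sqrt{kp}$. No relation is assumed between the noise and the tensor structure.

\section{A code that limits risk bounds}

The Gaussian examples above leave open the possibility that \eqref{eq:new} is only a loose bound for $\lambda_1+\dots+\lambda_D$. The next theorem rules this out. Write $\|\Sigma\|_q=(\sum_i\lambda_i^q)^{1/q}$.

\begin{theo}\label{th:lower}
Fix integers $1\le j<m$ and put $q=m/j$. There is $c_m>0$ such that the following holds for all $N\ge D\ge1/c_m$. There are a set $\cU$ with $|\cU-\cU|\le2^D$, hence $\VC(\cU-\cU)\le D$, and a family of laws with means in $\cU$, whose covariances all have the same spectrum. This spectrum satisfies
\[
\lambda_1\le1,\qquad \lambda_2\le p^{-j},\qquad \lambda_i=0\ \text{ for }i>p^m,
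\]
for some $p\in[D,2D]$. In particular $\|\Sigma\|_q\le2$ and $\lambda_1+\dots+\lambda_D\le2$. For every estimator based on $N$ uncorrupted observations, one of these laws gives, with probability at least $1/2$,
\[
|\hat\mu-\mu|^2\ge\|\hat\mu-\mu\|_V^2\ge\frac{c_m}{N}\Big(\frac{D}{\log D}\Big)^{1-1/q},
\]
where $V$ is the set of normalized differences of points of $\cU$.
\end{theo}

Take $(m,j)=(2,1)$, which is the example of the introduction. With $\Sigma$ known, the squared error is $O(1/N)$ by Remark \ref{rem:known}. With only the eigenvectors unknown, it lies between $\sqrt{D/\log D}/N$ and $\sqrt D/N$, up to constants.

The theorem also shows that no two of the complexities $\Tr(\Sigma)$, $\sqrt D\|\Sigma\|_F$ and $D\lambda_1$ can be merged by splitting the spectrum. Charge the top eigenvalue to one of them and the remaining eigenvalues to a later one in this list. The resulting bound is contradicted by $(m,j)=(3,2)$ for the first pair, by $(3,1)$ for the last pair, and by $(2,1)$ for the outer pair.

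\section{Conclusion: related work and discussion}

The closest results are the two that \eqref{eq:new} lies between, \cite{LM1,LM2} and \cite{Dep}. Bounds of the second type, with entropy in place of VC-dimension, appear in \cite{PBR,PPN}. The Gaussian width is a lower bound for every norm \cite{DL2}, and Bartl and Mendelson \cite{BM} reach Gaussian rates by chaining when the $L_2$ distances are known up to constants. For particular norms, the covariance can be exploited without being known, through coordinatewise medians \cite{ACHLZ} or spectral truncation \cite{Minsker}. For those norms the resulting complexity can be smaller than \eqref{eq:new}. Theorem \ref{th:lower} shows that such gains do not follow from the VC-dimension. To our knowledge, no bound polynomially better than $\min(\Tr(\Sigma),D\lambda_1)$ was available for general $V$ in terms of the spectrum of an unknown $\Sigma$.

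Several ingredients of the proofs are classical. The telescoping step in Lemma \ref{lem:main} is the pinning argument of \cite{Montanari,RT}. The inner product of two observations, with variance $\|\Sigma\|_F^2$, is a standard statistic in high-dimensional testing \cite{CQ}. Hellinger bounds and minimax duality for linear functionals go back to \cite{DoL}; see also \cite{PW}. We obtain high confidence by conditioning on the bad event, as in \cite{Marton}. We also use Maurey's sampling argument \cite{Pisier}, a majority vote in the spirit of \cite{HS}, and Lepski's method \cite{Lepski}. The relation between high confidence and robustness to outliers is studied in \cite{CL}. The lower bound rests on the local structure of Reed--Muller codes \cite{Yek}.

We do not determine the rate for every spectrum. The three available complexities are $D^{1-1/q}\|\Sigma\|_q$ for $q=1,2,\infty$. Theorem \ref{th:lower} suggests that the same expression is achievable for all $q$, which we cannot prove. We also do not know whether the second term of Theorem \ref{th:norm} is needed. Finally, tractable versions can be expected only for particular structures, since computational gaps are already believed to occur for sparse means \cite{DKLP}.

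\section{Proofs}

Intermediate estimators may be randomized. When an estimator picks a point in a set that turns out to be empty, it returns a fixed default value. We do not comment on the routine measurability of these choices.

\subsection{Two facts about VC-dimension}

\begin{proof}[Proof of Lemma \ref{lem:vc}]
For any probability measure, an $\eta$-separated subset in $L_1$ of a Boolean class of VC-dimension $D$ has at most $e(D+1)(2e/\eta)^D$ elements \cite{Haussler}. Under the standard Gaussian measure, the $L_1$ distance between the half-spaces with unit normals $v,v'$ is their angle divided by $\pi$, which is at least $|v-v'|/\pi$. So the directions of the vectors of $V$ have a $2^{-l-1}$-net of size $e^{CDl}$. Combining it with a grid of lengths gives the cover.

If $V$ contained linearly independent vectors $v_S$ indexed by all $S\subset\{1,\dots,D+1\}$, we could find points $x_i$ with $\ip{v_S,x_i}=1$ for $i\in S$ and $\ip{v_S,x_i}=-1$ otherwise. These $D+1$ points would be shattered.
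\end{proof}

\subsection{General methodology}

For laws on a finite set, let $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We use $h^2(P,Q)\le\KL(P\|Q)$ and the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:hell}
|\E_Pg-\E_Qg|\le h(P,Q)\sqrt{2\E_Pg^2+2\E_Qg^2}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Write $Z^j=(Z_1,\dots,Z_j)$ and let $\mathsf H$ denote Shannon entropy. Put
\[
i_j=I(U;Z_{j+1}\mid T,Z^j)=\mathsf H(Z_{j+1}\mid T,Z^j)-\mathsf H(Z\mid T,U).
\]
By exchangeability, $i_j-i_{j+1}=I(Z_{j+1};Z_{j+2}\mid T,Z^j)\ge0$. Since $i_0\le\ell$ and $i_k\ge0$, some $j<k$ satisfies $I(Z_{j+1};Z_{j+2}\mid T,Z^j)\le\ell/k$. For this $j$ we have $I(U;Z^j\mid T)=i_0+\dots+i_{j-1}\le(k-1)\ell$.

Let $z=\E[Z\mid T,U]$ and $M=\E[ZZ^T\mid T,U]$. Condition on $(T,Z^j)$ and write $\E'$ for the conditional expectation, so that $\E'Z=\E'z$. We compare the joint law of $(Z_{j+1},Z_{j+2})$ with the product of its marginals, using $g(x,y)=\ip{x,y}$. Under the joint law, $g$ has mean $\E'|z|^2$ and second moment $\E'\|M\|_F^2\le F^2$. Under the product law, it has mean $|\E'z|^2$ and second moment $\|\E'M\|_F^2\le F^2$. By \eqref{eq:hell}, $\E'|z-\E'z|^2$ is at most $2F$ times the square root of the divergence between the two laws. This divergence has expectation at most $\ell/k$, and Jensen's inequality concludes.
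\end{proof}

We now turn the lemma into an estimator. Let $\phi:\R^d\to\R$ be convex with a $1$-Lipschitz gradient, and let $\phi^*$ be its convex conjugate. For $w$ in the domain of $\phi^*$, set
\[
G(w,x)=\phi(x)+\phi^*(w)-\ip{w,x}\ge0,\qquad \rho(w,x)=\sqrt{2G(w,x)}.
\]
For $\phi=|\cdot|^2/2$, this is $\rho(w,x)=|w-x|$. In general,
\begin{equation}\label{eq:rho}
\rho(\nabla\phi(x),x)=0,\qquad |w-\nabla\phi(x)|\le\rho(w,x),\qquad \rho(w,y)\le\rho(w,x)+|y-x| .
\end{equation}
Indeed, $G(w,\cdot)$ is nonnegative and its gradient $\nabla\phi-w$ is $1$-Lipschitz. Hence $|\nabla G|^2\le2G$, and $2G(w,y)\le(\rho(w,x)+|y-x|)^2$.

Fix $F,\lambda>0$, $H\ge1$ and a sample size $n\ge0$. Until the end of Section \ref{sec:dir} the data are uncorrupted, and we assume that
\begin{equation}\label{eq:hyp}
\|\E YY^T\|_F\le F,\qquad\|\E YY^T\|_{op}\le\lambda .
\end{equation}
In particular $|\mu|\le\sqrt\lambda$. We put
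\[
s^2=\frac{F\sqrt H+\lambda K}{n+1}.
\]

\begin{prop}\label{prop:agg}
Let $W$ be a subset of the domain of $\phi^*$ with $\log|W|\le H$, and let $\gamma\ge0$. There is an estimator $\hat w$ based on $n$ observations with the following property. If \eqref{eq:hyp} holds and $\min_{w\in W}\rho(w,\mu)\le\gamma$, then
\[
\rho(\hat w,\mu)\le C_0(\gamma+s)
\]
with probability at least $1-e^{-K}$, where $C_0$ is an absolute constant.
\end{prop}

We first treat laws on a given finite set $\mathcal Z\subset\R^d$, and ask only for a small chance of success. Call a law $P$ on $\mathcal Z$ admissible if it satisfies the assumptions of the proposition.

\begin{lemma}\label{lem:list}
Let $n\ge2$. There is a Markov kernel $Q$ from $\mathcal Z^n$ to a finite subset of the domain of $\phi^*$ such that, for every admissible $P$ with mean $\mu$,
\[
P^{\otimes n}\Big\{x:\ Q\big(x,\{w:\rho(w,\mu)\le C(\gamma+s)\}\big)\ge e^{-4K}\Big\}\ge1-e^{-K}.
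\]
\end{lemma}

\begin{proof}
\textbf{Reduction to a prior.} The map $(z,x)\mapsto\rho(\nabla\phi(z),x)$ is continuous, because
\begin{equation}\label{eq:breg}
G(\nabla\phi(z),x)=\phi(x)-\phi(z)-\ip{\nabla\phi(z),x-z}.
\end{equation}
So there is a finite set $\mathcal A$ such that each $\nabla\phi(z)$ with $|z|\le\sqrt{2\lambda}$ can be replaced by a point of $\mathcal A$, while increasing $\rho(\cdot,x)$ by at most $s$ for all $|x|\le\sqrt\lambda$. We consider kernels from $\mathcal Z^n$ to $\mathcal A$.

A scenario is a pair $\theta=(P,\nu)$, where $P$ is admissible and $\nu\le e^KP^{\otimes n}$ is a permutation-invariant law on $\mathcal Z^n$. The payoff of a kernel in this scenario is the probability that it returns $w$ with $\rho(w,\mu)\le C(\gamma+s)$, when its input has law $\nu$. We claim that, for every finitely supported prior on scenarios, some kernel has average payoff at least $e^{-4K}$.

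Assume the claim. Averaging a kernel over permutations does not change its payoffs, so we may restrict to symmetric kernels. They form a compact convex subset of a Euclidean space, on which payoffs are linear. By the minimax theorem, for each finite family of scenarios, one kernel has payoff at least $e^{-4K}$ in all of them. By compactness, one kernel $Q$ does so in every scenario. The set $E$ of inputs at which $Q$ succeeds with probability less than $e^{-4K}$ is symmetric. If $P^{\otimes n}(E)\ge e^{-K}$, then $(P,P^{\otimes n}(\cdot\mid E))$ is a scenario with payoff less than $e^{-4K}$, a contradiction.

It remains to prove the claim. Draw $\theta$ from the prior and $(X_1,\dots,X_n)$ from $\nu$. Write $X^t=(X_1,\dots,X_t)$ and $n_0=\lfloor n/2\rfloor$.

\medskip
\textbf{A test vector.} Let $f$ be the density, with respect to $P$, of the law of $X_n$ given $(\theta,X^{n_0})$. Expand $\KL(\nu\|P^{\otimes n})\le K$ by the chain rule. By convexity and exchangeability, each of the last $n-n_0$ terms is on average at least $\E\KL(fP\|P)$. Therefore
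\begin{equation}\label{eq:f}
\E\int(\sqrt f-1)^2\,dP\le 2K/n.
\end{equation}
The law $fP$ may violate \eqref{eq:hyp}, so we thin it. Given $(\theta,X^n)$, let $b\in\{0,1\}$ equal $1$ with probability $a=\frac12\min(1,1/f(X_n))$. Set
\[
Z=2bX_n,\qquad \bar\mu=\E[Z\mid\theta,X^{n_0}]=\int x\min(f,1)\,dP .
\]
Then
\begin{equation}\label{eq:Z}
\E[ZZ^T\mid\theta,X^{n_0}]\preceq2\int xx^T\,dP,\qquad
\E|\bar\mu-\mu|^2\le\lambda\,\E\int(1-f)_+^2\,dP\le\frac{8\lambda K}{n}.
\end{equation}
The bit $b$ is almost a fair coin. Bounding the divergence by the $\chi^2$-distance and using \eqref{eq:f},
\begin{equation}\label{eq:b}
\log2-\mathsf H(b\mid\theta,X^n)\le\E(2a-1)^2=\E\int_{f>1}\frac{(f-1)^2}{f}\,dP\le\frac{8K}{n}.
\end{equation}

\textbf{Hints.} A hint at time $t\le n_0$ is a finitely valued random variable $U$ whose conditional law given $(\theta,X^n,b)$ depends only on $(\theta,X^t)$. Its cost is $I(U;\theta\mid X^t)$. Its prediction and its loss are
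\[
z(U,t)=\E[Z\mid U,X^t]=\E[\bar\mu\mid U,X^t],\qquad L(U,t)=\E\phi(\bar\mu)-\E\phi(z(U,t)).
\]
A hint remains a hint at later times, and its loss does not increase, by Jensen's inequality.

At time $0$, let $U_0\in W$ be a function of $\theta$ with $\rho(U_0,\mu)\le\gamma$. Its cost is at most $H$. Since $\phi(z)\ge\ip{U_0,z}-\phi^*(U_0)$, we get from \eqref{eq:rho} and \eqref{eq:Z}
\[
L(U_0,0)\le\E G(U_0,\bar\mu)\le\gamma^2+8\lambda K/n.
\]

\textbf{Shortening a hint.} Let $H_i=16^{-i}H$ and $l_i=\lceil2^{-i}n/8\rceil$. Suppose that $U_i$ is a hint at time $t_i\le\frac n4(1-2^{-i})$ with cost at most $H_i$, and that $H_i\ge K$. By the chain rule,
\[
\sum_{t=t_i}^{t_i+l_i-1}I(U_i;X_{t+1}\mid X^t)\le I(U_i;\theta,X^n\mid X^{t_i})=I(U_i;\theta\mid X^{t_i})\le H_i.
\]
Choose $t=t_{i+1}$ in this range whose term is at most $H_i/l_i$. Then $t_{i+1}\le\frac n4(1-2^{-i-1})$. By exchangeability, this term equals $I(U_i;X_n\mid X^t)$. By \eqref{eq:b}, $I(U_i;b\mid X^t,X_n)\le8K/n$. As $Z$ is a function of $(X_n,b)$,
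\[
I(U_i;Z\mid X^t)\le\frac{H_i}{l_i}+\frac{8K}{n}\le\ell:=\frac{9H_i}{l_i}.
\]
By \eqref{eq:Z} and convexity, $\|\E[ZZ^T\mid U_i,X^t]\|_F\le2F$. Apply Lemma \ref{lem:main} with $T=X^t$ and $k=1+\lfloor H_i/(16\ell)\rfloor$, and call the result $U_{i+1}$. It is generated from $(U_i,X^t)$, so it is a hint at time $t$. Its cost is at most $I(U_{i+1};U_i\mid X^t)\le H_{i+1}$.

The prediction $z(U_{i+1},t)$ is a conditional expectation of $z(U_i,t)$. Since $\nabla\phi$ is $1$-Lipschitz,
\[
L(U_{i+1},t)-L(U_i,t)\le\tfrac12\E|z(U_i,t)-z(U_{i+1},t)|^2\le2F\sqrt{\frac\ell k}\le\frac{8F\ell}{\sqrt{H_i}}\le576\cdot2^{-i}\,\frac{F\sqrt H}{n}.
\]
Stop at the first $i$ with $H_i<K$. We obtain a hint $U$, at some time $t$, with cost at most $K$ and loss at most $\gamma^2+Cs^2$.

\medskip
\textbf{Guessing the last hint.} Let $w=\nabla\phi(z(U,t))$. By \eqref{eq:breg}, $\E G(w,\bar\mu)=L(U,t)$. Hence $\E\rho(w,\mu)^2\le C(\gamma+s)^2$ by \eqref{eq:rho} and \eqref{eq:Z}. Since $|z(U,t)|\le\sqrt{2\lambda}$, we may round $w$ to $\mathcal A$. Markov's inequality then gives $\rho(w,\mu)\le C(\gamma+s)$ with probability at least $1/2$.

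Now draw $U$ from its conditional law given $X^t$ alone, and compute $w$ by the same rule. This defines a kernel. Let $\beta$ be its average payoff. The divergence between the two joint laws of $(\theta,X^t,U)$ is the cost of the hint. By data processing, $K\ge\frac12\log(1/\beta)-\log2$. So $\beta\ge e^{-2K}/4\ge e^{-4K}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:agg}]
If $n\le CK$, return $\nabla\phi(0)$, for which $\rho(\nabla\phi(0),\mu)\le|\mu|\le\sqrt\lambda\le Cs$. Assume now that $n\ge CK$.

Map each observation to $0$ if its norm exceeds $1/\kappa$, and otherwise to a point within distance $\kappa$ in a fixed finite grid. This moves the mean by at most $\kappa(1+d\lambda)$. The new second moment matrix is at most $2\E YY^T+2\kappa^2\mathrm{Id}$. For $\kappa$ small enough in terms of $d,F,\lambda,s$, the assumptions hold with $3F$, $3\lambda$ and $\gamma+s$, and the mean has moved by at most $s$. So we may assume that the observations lie in a known finite set.

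Apply Lemma \ref{lem:list} to the first half of the sample, and draw $\lceil Ke^{4K}\rceil$ independent points $w_i$ from the kernel. With probability at least $1-2e^{-K}$, one of them, say $w$, has $\rho(w,\mu)\le C(\gamma+s)$.

On the second half, estimate every $\ip{w_i-w_j,\mu}$ by MOM. There are at most $e^{CK}$ pairs. By (a), with probability at least $1-e^{-K}$, all the errors are at most $\Delta|w_i-w_j|$, where $\Delta=C\sqrt{\lambda K/n}$. Choose $x\in\R^d$ that agrees with all these estimates to the same accuracy, and let $\hat w$ minimize $G(w_i,x)$ over $i$. Then, by \eqref{eq:rho},
\[
G(\hat w,\mu)-G(w,\mu)\le\ip{\hat w-w,x-\mu}\le2\Delta|\hat w-w|\le2\Delta\big(\rho(\hat w,\mu)+\rho(w,\mu)\big).
\]
Thus $\rho(\hat w,\mu)\le\rho(w,\mu)+4\Delta$. Replacing $K$ by $K+2$ gives the stated probability.
\end{proof}

\subsection{Estimation along a set of directions}\label{sec:dir}

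\begin{prop}\label{prop:dir}
Let $V\subset B_2$. Assume either that $\log(2|V|+1)\le H$, or that $\VC(V)\le H$. There is an estimator based on $n$ observations such that, under \eqref{eq:hyp}, $\|\hat\mu-\mu\|_V\le Cs$ with probability at least $1-e^{-K}$.
\end{prop}

\begin{proof}
\textbf{Finite sets.} Let $\mathcal B=\{x:\|x\|_V\le1\}$. Its support function is
\[
\|w\|_*=\min\Big\{\sum_{v\in V}|c_v|:\ w=\sum_{v\in V}c_vv\Big\}\in[0,\infty].
\]
Let $r=C_1s$ with $C_1$ a large constant, and put $R_i=16^ir$ and $\epsilon_i=2^{-i}r$. By downward induction on $i$, we construct points $a_i$ with
\begin{equation}\label{eq:ind}
\dist(\mu-a_i,\epsilon_i\mathcal B)\le R_i ,
\end{equation}
the distance being Euclidean. We start with $a_i=0$ at an index such that $R_i\ge\sqrt\lambda$. At the end, $\|\mu-a_0\|_V\le2r$.

Assume \eqref{eq:ind} for some $i\ge1$. Let $\mathcal K=a_i+2\epsilon_i\mathcal B$ and $\phi=\frac12\dist(\cdot,\mathcal K)^2$. This function is convex with a $1$-Lipschitz gradient, and
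\[
\phi^*(w)=\tfrac12|w|^2+\ip{w,a_i}+2\epsilon_i\|w\|_*.
\]
Let $u=\nabla\phi(\mu)$. Then $\mu-u$ is the projection of $\mu$ on $\mathcal K$, so $\ip{u,\mu-u-a_i}=2\epsilon_i\|u\|_*$. On the other hand, \eqref{eq:ind} gives $\ip{u,\mu-a_i}\le\epsilon_i\|u\|_*+R_i|u|$. Therefore $\epsilon_i\|u\|_*\le R_i|u|-|u|^2\le R_i^2$, that is,
\[
\|u\|_*\le\tau:=32^iR_i.
\]

Let $k=\lceil32C_0\rceil^2\,32^{2i}$. Let $W$ be the set of vectors $\frac\tau k(v_1+\dots+v_k)$ with $v_l\in V\cup(-V)\cup\{0\}$, so that $\log|W|\le kH$. Take an optimal representation $u=\sum c_vv$. Draw the $v_l$ independently, equal to $\mathrm{sign}(c_v)v$ with probability $|c_v|/\tau$ and to $0$ with the remaining probability. The resulting $w\in W$ satisfies $\E w=u$, $\E\|w\|_*\le\|u\|_*$ and $\E|w|^2\le|u|^2+\tau^2/k$. Since $G(u,\mu)=0$, we get $\E G(w,\mu)\le\tau^2/(2k)$. Hence
\[
\min_{w\in W}\rho(w,\mu)\le\frac{\tau}{\sqrt k}\le\frac{R_i}{32C_0}.
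\]

Apply Proposition \ref{prop:agg} to $\lfloor2^{-i}n\rfloor$ fresh observations, with $K+i$ in place of $K$. As $\lfloor2^{-i}n\rfloor+1\ge2^{-i}(n+1)$, we obtain, with probability at least $1-e^{-K-i}$,
\[
|\hat w-u|\le\frac{R_i}{32}+C_0\sqrt{2^i\,\frac{F\sqrt{kH}+\lambda(K+i)}{n+1}}\le\frac{R_i}{32}+C8^is\le R_{i-1},
\]
provided that $C_1$ is large enough. Since $\mu-a_i-u\in\epsilon_{i-1}\mathcal B$, the point $a_{i-1}=a_i+\hat w$ satisfies \eqref{eq:ind}. The steps use at most $n$ observations in total, and their failure probabilities sum to at most $e^{-K}$.

\medskip
\textbf{VC classes.} Let $V_0=\{0\}$, and for $l\ge1$ let $V_l$ be the set of centers given by Lemma \ref{lem:vc}. Let $\Lambda_l\subset B_2$ consist of the vectors $2^l(v-v')/3$ with $v\in V_l$, $v'\in V_{l-1}$ and $|v-v'|\le3\cdot2^{-l}$. Fix $l_0\ge1$ with $2^{-l_0}\sqrt\lambda\le s$.

Apply the finite case to each $\Lambda_l$ with $l\le l_0$, on the same data, with $CHl$ and $K+l$ in place of $H$ and $K$. With probability at least $1-e^{-K}$, all the outputs satisfy $\|\hat\mu_l-\mu\|_{\Lambda_l}\le C\sqrt l\,s$. Choose $\hat\mu$ with $|\hat\mu|\le\sqrt\lambda$ that satisfies the same inequalities in place of $\mu$. Writing $v\in V$ as a telescoping sum along the nets gives
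\[
\|\hat\mu-\mu\|_V\le\sum_{l\le l_0}3\cdot2^{-l}\cdot2C\sqrt l\,s+2^{1-l_0}\sqrt\lambda\le Cs.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems \ref{th:norm} and \ref{th:struct}}

For Theorem \ref{th:struct}, translate so that $0\in\cU$, and let $V$ be the set of normalized nonzero vectors of $\cU-\cU$. Then $\VC(V)\le D$, and $\|a-a'\|_V=|a-a'|$ for $a,a'$ in the closure $\overline\cU$. Projecting an estimator on $\overline\cU$ in $\|\cdot\|_V$ at most doubles its error. So in both theorems it is enough to bound $\|\hat\mu-\mu\|_V$.

We project the data on the span of $V$, which increases no eigenvalue of $\Sigma$. Thus $\|\cdot\|_V$ is a norm, and $d<2^{D+1}$ by Lemma \ref{lem:vc}. Let $r_*^2$ be the right-hand side of the theorem without its constant. Let $K'=\lceil C_2(K+\sqrt D)\rceil$, with $C_2$ a large constant, and let $n=\lfloor N/2\rfloor$.

\medskip
\textbf{Centering.} We first work with $n$ uncorrupted observations and a given $r>0$ with $r\ge r_*$. On half of them we compute a pilot $\tilde\mu$ that fails with probability at most $e^{-K'}$.

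For Theorem \ref{th:norm}, (b) gives $|\tilde\mu-\mu|^2\le C(\Tr(\Sigma)+K'\lambda_1)/N$. For Theorem \ref{th:struct}, estimate $\ip{v,\mu}$ by MOM for each $v$ in the $1/2$-net $V_1$ of Lemma \ref{lem:vc}, and let $\tilde\mu\in\overline\cU$ minimize the largest discrepancy with these estimates. Since $|a-a'|\le2\|a-a'\|_{V_1}$ on $\overline\cU$, (a) gives $|\tilde\mu-\mu|^2\le C\lambda_1(D+K')/N\le C\lambda_1$.

Given the pilot, the second moment matrix of $Y-\tilde\mu$ is $M=\Sigma+(\mu-\tilde\mu)(\mu-\tilde\mu)^T$. In both cases,
\[
\sqrt D\,\|M\|_F+K'\|M\|_{op}\le\sqrt D\,\|\Sigma\|_F+K'\lambda_1+2K'|\tilde\mu-\mu|^2\le CNr^2 .
\]
Apply Proposition \ref{prop:dir} to the other half, centered at $\tilde\mu$, with $H=D$, $F=CNr^2/\sqrt D$, $\lambda=CNr^2/K'$, and $K'$ in place of $K$. We get an estimator whose error is at most $C_3r$ with probability at least $1-2e^{-K'}$.

\medskip
\textbf{Outliers.} For a dataset $x$ of size $N$ and a set $S$ of at most $2K$ indices, let $Q_{x,S}$ be the law of this estimator when it is run on a uniformly random sequence of $n$ distinct indices outside $S$. As $N\ge8K$, a uniformly random set of $n$ indices avoids $S$ with probability at least $4^{-|S|}$. So $Q_{x,S}\le16^KQ_{x,\emptyset}$.

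Let $B(a)$ be the closed $\|\cdot\|_V$-ball of center $a$ and radius $C_3r$. Write $\mathbf Y$ and $\mathbf X$ for the clean and the observed datasets. We have $\E\,Q_{\mathbf Y,\emptyset}(B(\mu)^c)\le2e^{-K'}$. By Markov's inequality, with probability at least $1-4\cdot16^Ke^{-K'}$,
\begin{equation}\label{eq:maj}
Q_{\mathbf Y,S}(B(\mu))>1/2\qquad\text{for all }|S|\le2K.
\end{equation}
Let $\hat\mu_r$ be any point $a$ for which there is a set $S_0$, with $|S_0|\le K$, such that $Q_{\mathbf X,S_0\cup S}(B(a))>1/2$ for all $|S|\le K$. Under \eqref{eq:maj}, the point $\mu$ qualifies, with $S_0=\cO$. For any qualifying $a$, take $S=\cO$. Then $Q_{\mathbf X,S_0\cup\cO}=Q_{\mathbf Y,S_0\cup\cO}$ gives mass more than $1/2$ to both $B(a)$ and $B(\mu)$. Hence $\|\hat\mu_r-\mu\|_V\le2C_3r$.

\medskip
\textbf{A rough scale.} It remains to remove the input $r$. Form $J$ blocks of size $\lfloor N/J\rfloor$, where $J$ is a large constant multiple of $K$. Let $\zeta_1,\dots,\zeta_J$ be the clean block means minus $\mu$, and let $\sigma^2=\lambda_1/\lfloor N/J\rfloor\le Cr_*^2$. By the Chebyshev and Hoeffding inequalities, with probability at least $1-(J+1)e^{-J/128}\ge1-e^{-K}/2$, both of the following hold:
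\begin{itemize}
\item[-] at most $J/8$ indices $k$ have $|\zeta_k|>4\sqrt d\,\sigma$;
\item[-] for every $l$, at most $J/8$ indices $k\ne l$ have $\ip{\zeta_k,\zeta_l}>4\sigma|\zeta_l|$.
\end{itemize}
Let $\hat R$ be the smallest radius of a Euclidean ball that contains more than half of the observed block means, and let $\hat a$ be its center. At most $K\le J/8$ blocks are corrupted, so $\hat R\le4\sqrt d\,\sigma$. The ball contains the means of two uncorrupted blocks $k\ne l$ with $\ip{\zeta_k,\zeta_l}\le4\sigma|\zeta_l|$. Since $|\zeta_k-\zeta_l|\le2\hat R$, we get $|\zeta_l|\le2\hat R+4\sigma$. Thus $|\hat a-\mu|\le3\hat R+4\sigma$.

\medskip
\textbf{Choice of $r$.} For $r\in\{2^i:i\in\mathbb Z\}$, let $b_r=\hat\mu_r$ if $r<\hat R$, and $b_r=\hat a$ otherwise. The deterministic interval $[r_*,4\sqrt d\,\sigma]$ contains at most $CD$ such values of $r$. For $C_2$ large, $4CD\,16^Ke^{-K'}\le e^{-K}/2$. So, with probability at least $1-e^{-K}$,
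\[
\|b_r-\mu\|_V\le C_4r\qquad\text{for all dyadic }r\ge r_*.
\]
The compact sets $A_r=\{a:\|a-b_{r'}\|_V\le C_4r'\text{ for all dyadic }r'\ge r\}$ are nested. Let $\hat\mu$ be a point common to all those that are not empty. On the event above, $A_r$ contains both $\mu$ and $\hat\mu$ for every dyadic $r\ge r_*$. Therefore $\|\hat\mu-\mu\|_V\le4C_4r_*$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

Take a prime $p\in[D,2D]$. Let $k$ be the largest integer such that $2\binom{k+m}{m}\log_2p\le D$. For $D$ large, $1\le k\le p/2$, and $k$ is of order $(D/\log D)^{1/m}$, with constants depending on $m$. Put
\[
\eta=\frac{1}{4N}\binom{k+m}{m}\Big/\binom{k+j}{j}\le\frac14 .
\]
Then $N\eta$ is of order $k^{m-j}$, hence of order $(D/\log D)^{1-1/q}$.

\medskip
\textbf{The laws.} We work in the Euclidean space with orthonormal basis $e_{y,a}$, where $y\in\mathbb F_p^m$ and $a\in\mathbb F_p$. Let $c$ be a polynomial on $\mathbb F_p^m$ of total degree at most $k$, and let $L$ be a uniformly random affine subspace of dimension $j$. Define
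\[
u_c=p^{-m/2}\sum_{y\in\mathbb F_p^m}e_{y,c(y)},\qquad
S=p^{m/2-j}\sum_{y\in L}e_{y,c(y)},\qquad Y=\eta^{-1/2}\,b\,S,
\]
where $b$ is an independent Bernoulli variable of parameter $\eta$. Each point lies in $L$ with probability $p^{j-m}$. So $\E S=u_c$ and $\E Y=\sqrt\eta\,u_c$.

Let $\cU$ be the set of these means. Two distinct polynomials agree on at most a fraction $k/p\le1/2$ of the points, by the Schwartz--Zippel lemma. So distinct points of $\cU$ are at distance at least $\sqrt\eta$, in $|\cdot|$ and hence in $\|\cdot\|_V$. Also $\log|\cU|=\binom{k+m}{m}\log p$, which gives $|\cU-\cU|\le2^D$.

\medskip
\textbf{The spectrum.} The matrix $\E YY^T=\E SS^T$ is supported on the $p^m$ coordinates $(y,c(y))$. Its diagonal entries there are $p^{-j}$, and its off-diagonal entries all equal $p^{-j}(p^j-1)/(p^m-1)$. It therefore has eigenvalue $1$ on $u_c$, and $p^m-1$ further eigenvalues that are equal to each other and at most $p^{-j}$. Centering changes the first eigenvalue to $1-\eta$. The spectrum does not depend on $c$, and it has the stated properties.

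\medskip
\textbf{The information.} Let $c$ be uniform. The sample is a function of the pairs $(b_i,L_i)$, which are independent of $c$, and of the restrictions of $c$ to those $L_i$ for which $b_i=1$. Each restriction is a polynomial of degree at most $k$ in $j$ variables. Hence
\[
I(c;Y_1,\dots,Y_N)\le N\eta\binom{k+j}{j}\log p=\tfrac14\log|\cU|.
\]
As $|\cU|\ge16$, Fano's inequality shows that every guess of $c$ is wrong with probability at least $1/2$. An estimator with $\|\hat\mu-\mu\|_V<\sqrt\eta/2$ identifies $c$. So, for some $c$, we have $\|\hat\mu-\mu\|_V^2\ge\eta/4$ with probability at least $1/2$. \qed

\end{document}
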